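\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage[scale=0.75]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\Diag}{Diag}

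\begin{document}

\title[Sample Complexity of Semi-Nonnegative ICA]{Mean Coherence and the Sample Complexity of Semi-Nonnegative Independent Component Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{semi-nonnegative independent component analysis, sample complexity, mean coherence, cumulant tensor, minimax lower bound}
\subjclass[2020]{62H25, 62C20, 15A69, 94A12}

\begin{abstract}
We determine how many samples are saved in independent component analysis by knowing that the mixing matrix is nonnegative. Our model has $n$ sensors, $m\le n$ sources with bounded eighth moments and fourth cumulants bounded away from zero, and Gaussian noise with unknown bounded covariance. The mixing matrix has unit columns, and its least singular value is bounded away from zero. If it is nonnegative and the mean inner product of its columns is at most $\rho\in[2/m,1]$, the minimax number of samples for a fixed small average column error has order $n\rho\log(e/\rho)$. Without the sign constraint the order is $n$, even for orthonormal columns. We assume no zero entries, no pure sensors, and no bound on the largest singular value. When the largest singular value is also bounded, we give a polynomial-time algorithm using $O(\min\{(n/m)^4,n^2\}\log n)$ samples. For well-conditioned square mixtures, nonnegativity therefore lowers the sample complexity from $\Theta(n)$ to $\Theta(\log n)$, and the latter is attained in polynomial time. For $n/m\gg\log n$, a low-degree bound gives evidence that the exponents in the polynomial-time guarantee cannot be improved.
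\end{abstract}

\maketitle

\section{Introduction}

In this paper, we study the number $T$ of independent samples needed to estimate the mixing matrix in the model
\begin{equation}\label{eq:model}
x(t)=As(t)+\varepsilon(t),\qquad t=1,\ldots,T.
\end{equation}
Here $A=(a_1,\ldots,a_m)\in\R^{n\times m}$ with $2\le m\le n$, the source vector $s(t)$ has independent non-Gaussian entries, and $\varepsilon(t)$ is Gaussian noise. The scales can be absorbed in the sources, so we take $\|a_p\|=1$. An estimate $\widehat A$ with unit columns is assessed by the average column error
\begin{equation}\label{eq:err}
\err(\widehat A,A)=\min_{\pi}\frac1m\sum_{p=1}^m\bigl(1-\ip{a_p}{\widehat a_{\pi(p)}}^2\bigr),
\end{equation}
where $\pi$ ranges over permutations.

Estimating $A$ is the problem of \emph{independent component analysis} (ICA) \cite{Comon}. In \emph{semi-nonnegative ICA} (Semi-NNICA) one also knows that $A\ge0$ entrywise, as happens when its entries are concentrations \cite{Coloigner}. The constraint is imposed in the hope of recovering $A$ from less or noisier data. Cai, Ding, Li and Huang \cite{CDLH} recently gave block coordinate descent algorithms that fit cumulant slices under this constraint, and proved that their iterates converge. They measured the error \eqref{eq:err}, with greedy matching, while varying the sample size, the number of sensors and the coherence of the columns. Their theorems concern the optimization problem and do not bound this error. We ask how much the constraint can help, and how the answer depends on those three quantities.

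Earlier theory that bears on the question falls into three groups. First, there are guarantees for unconstrained ICA. Polynomial-time methods allowing unknown Gaussian noise appear in \cite{AGMS,BRV,GVX}. The closest work is that of Auddy and Yuan \cite{AY}. For the noiseless square model, they show that the optimal sample size is linear in $n$, and that it is quadratic, up to logarithms, for low-degree polynomial algorithms. Second, there are results under explicit sparsity assumptions. These treat sparse mixing with Gaussian sources \cite{AR,Ng}, factor models with \emph{pure} sensors that respond to a single source \cite{BBNW}, sparse acyclic models \cite{WD}, and sparse tensor factors \cite{SLLC}. In several of these models the sample size may be smaller than the dimension. Third, nonnegativity is known to help in related problems, such as estimating one principal component \cite{MR} and identifying nonnegative tensor decompositions \cite{WY}. We know of no earlier result that determines the sample complexity of Semi-NNICA.

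We show that the relevant quantity is the \emph{mean coherence}
\begin{equation}\label{eq:rho}
\rho(A)=\frac1{m^2}\sum_{p,q=1}^m\ip{a_p}{a_q},
\end{equation}
which lies in $[1/m,1]$ when $A\ge0$. An example shows the size of the effect. Let $m=n$, and let $A_1$ be the blurring matrix $(2^{-|i-p|})_{i,p}$ with normalized columns. Its entries are all positive, its singular values lie in $[1/4,3]$, and $\rho(A_1)\le9/m$. Take random signs as sources, and standard Gaussian noise. If the rows of $A_1$ are permuted in an unknown way, our algorithm reaches any fixed error from $O(\log n)$ samples, without being told the form of the matrix. The sample covariance then has rank $O(\log n)$, so the usual whitening step is unavailable. If the unknown permutation is replaced by an unknown rotation, all inner products of columns stay the same, but every estimator needs order $n$ samples.

All our results use Assumption~\ref{ass:model}: bounded eighth moments, fourth cumulants and $\sigma_{\min}(A)$ bounded away from zero, and bounded noise covariance. With these bounds and a small target error fixed, we prove the following.
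\begin{itemize}
\item For nonnegative matrices with $\rho(A)\le\rho$, where $2/m\le\rho\le1$, the minimax sample complexity has order $n\rho\log(e/\rho)$. Without the sign constraint it has order $n$. Thus the saving is exactly a factor of order $\rho\log(e/\rho)$. The estimator attaining this bound is not computationally efficient.
\item If the spectral norm of $A\ge0$ is bounded as well, a polynomial-time algorithm succeeds with $O(\min\{(n/m)^4,n^2\}\log n)$ samples. For $n=O(m)$ this is $O(\log n)$, which is optimal among all estimators.
\item For that class and $n/m\gg\log n$, every estimator yields a test for a problem on which low-degree polynomials fail below about $\min\{(n/m)^4,n^2\}$ samples. This is evidence of computational hardness and not a proof of it.
\end{itemize}

Nonnegativity turns a bound on \eqref{eq:rho} into an $\ell_1$ bound, so the class has metric entropy $O(mn\rho\log(e/\rho))$. The main difficulty is to remove the factor $m$. The rows of $A^\dagger$ need not be sparse, and $\|A\|_{\op}$ may be of order $\sqrt{m\rho}$. We therefore construct tests that examine a fixed fraction of the sources at once and fail with probability exponentially small in $mT$.

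Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:general} presents the general estimator and the sample complexity theorems. Section~\ref{sec:poly} gives the polynomial-time algorithm, Section~\ref{sec:hard} treats its limits, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_r$ for the entrywise $\ell_r$ norm, and $\|\cdot\|_{\op}$ for the spectral norm. The $i$-th row of $A$ is $A_{i,:}$, the pseudoinverse is $A^\dagger$, and $\one$ is the all-ones vector. Tensors are viewed as multilinear forms, and $\cC(y^4)=\cC(y,y,y,y)$. For unit vectors, $d(a,b)=(1-\ip ab^2)^{1/2}=\|aa^\T-bb^\T\|/\sqrt2$ satisfies the triangle inequality. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

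\subsection{The statistical model}
Fix $K\ge3$ and an accuracy $\alpha\in(0,1/2]$, and put $L=K/\alpha\ge6$.

\begin{assumption}\label{ass:model}
The pairs $(s(t),\varepsilon(t))$ are independent and identically distributed, and:
\begin{itemize}
\item[(i)] $A$ has unit columns and $\sigma_{\min}(A)\ge1/K$;
\item[(ii)] the $s_p$ are independent and centered, $\E s_p^8\le K^8$, and $\gamma_p=\E s_p^4-3(\E s_p^2)^2$ satisfies $|\gamma_p|\ge1/K$;
\item[(iii)] $\varepsilon$ is centered Gaussian, independent of $s$, with covariance $\Sigma\preceq K^2I$.
\end{itemize}
\end{assumption}

Note that $|\gamma_p|\le2\E s_p^4\le2K^4$. The source laws and $\Sigma$ are unknown, and $\Sigma=0$ is allowed. Estimators may depend on $m$, $K$, $\alpha$ and $\rho$.

For $\rho\in[1/m,1]$, let $\cA(\rho)$ be the set of real $n\times m$ matrices that satisfy (i) and
\begin{equation}\label{eq:l1}
\sum_{i=1}^n\|A_{i,:}\|_1^2\le\rho m^2.
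\end{equation}
If $A\ge0$, the left side equals $\|A\one\|^2=m^2\rho(A)$. Hence the nonnegative members of $\cA(\rho)$ are exactly the nonnegative matrices satisfying (i) and $\rho(A)\le\rho$. By Cauchy--Schwarz, $\cA(1)$ contains every matrix satisfying (i).

\subsection{Cumulants and their estimation}
The fourth cumulant tensor of $x$ is
\[
\cC=\cC_{A,\gamma}=\sum_{p=1}^m\gamma_pa_p^{\otimes4}.
\]
Let $x'$ be an independent copy of $x$, and put $\xi_j=\ip{y_j}x$ and $\xi_j'=\ip{y_j}{x'}$. The variable
\begin{equation}\label{eq:kernel}
\xi_1\xi_2\xi_3\xi_4-\xi_1\xi_2\xi_3'\xi_4'-\xi_1\xi_3\xi_2'\xi_4'-\xi_1\xi_4\xi_2'\xi_3'
\end{equation}
has mean $\cC(y_1,y_2,y_3,y_4)$ and $L^2$ norm at most $4\prod_j\|\xi_j\|_{L^8}$.

We use Whittle's inequalities \cite{Whittle}. If $\zeta$ has independent centered entries with $L^8$ norms at most $K$, then
\begin{equation}\label{eq:whittle}
\|\ip b\zeta\|_{L^8}\le CK\|b\|,\qquad \|\zeta^\T M\zeta-\E\zeta^\T M\zeta\|_{L^4}\le CK^2\|M\|.
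\end{equation}
In particular,
\begin{equation}\label{eq:mom}
\|\ip yx\|_{L^8}\le CK(\|A^\T y\|+\|y\|).
\end{equation}
The next lemma is the standard median-of-means bound; see \cite{LM}.

\begin{lemma}[Median of means]\label{lem:mom}
Take $N$ independent copies of a variable with mean $\mu$ and variance at most $v$. For odd $J\in[3,N]$, let $\widehat\mu$ be the median of the means of $J$ disjoint blocks of size $\lfloor N/J\rfloor$. If $\eta\ge8\sqrt{vJ/N}$, then
\[
\Pb(|\widehat\mu-\mu|>\eta)\le e^{-J},\qquad \E(|\widehat\mu-\mu|-\eta)_+^2\le e^{-J}\eta^2.
\]
\end{lemma}

\begin{proof}
By Chebyshev's inequality, a block mean deviates by more than $t\eta$ with probability at most $(2et)^{-2}$. Hence $\Pb(|\widehat\mu-\mu|>t\eta)\le2^J(2et)^{-J}=(et)^{-J}$ for $t\ge1$. Finally, $\int_1^\infty2(t-1)t^{-J}\,dt\le1$.
\end{proof}

We also use soft thresholding \cite{DJ}, $\soft(z;\lambda)=\operatorname{sign}(z)(|z|-\lambda)_+$. It satisfies
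\begin{equation}\label{eq:soft}
|\soft(z';\lambda)-z|\le\min\{|z|,2\lambda\}+(|z'-z|-\lambda)_+.
\end{equation}
This is immediate when $|z'-z|\le\lambda$, and the general case follows because $\soft(\cdot;\lambda)$ is $1$-Lipschitz.

\section{General estimation framework}\label{sec:general}

\subsection{Demixing and witnesses}
A \emph{candidate} is a pair $(B,\beta)$ with $B\in\cA(\rho)$ and $1/K\le|\beta_p|\le2K^4$ for all $p$. Put $\theta=L^{-20}$. We say that $B$ \emph{demixes} $A$ if $R=B^\dagger A$ has the following property: there are a set $Q$ of at least $(1-2\alpha)m$ indices and an injection $\pi:Q\to\{1,\ldots,m\}$ such that, for $q\in Q$,
\begin{equation}\label{eq:demix}
\|R_{q,:}\|\le L,\qquad |R_{q,\pi(q)}|\ge L^{-4},\qquad |R_{q,p}|\le\theta\quad(p\ne\pi(q)).
\end{equation}
Every matrix in $\cA(\rho)$ demixes itself. The key fact is that a failure to demix shows in the cumulants along a family of directions that is spectrally bounded under both candidates.

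\begin{proposition}[Existence of a witness]\label{prop:witness}
Let $(A,\gamma)$ and $(B,\beta)$ be candidates such that $B$ does not demix $A$. There are a matrix $Y=(y_1,\ldots,y_r)$ with $r\le m$ and signs $\omega_1,\ldots,\omega_r$ such that
\[
\|Y\|_{\op},\ \|A^\T Y\|_{\op},\ \|B^\T Y\|_{\op}\le L^C
\quad\text{and}\quad
\Phi(A,\gamma)-\Phi(B,\beta)\ge L^{-42},
\]
where $\Phi(A,\gamma)=m^{-1}\sum_q\omega_q\cC_{A,\gamma}(y_q^4)$.
\end{proposition}

We call $(Y,\omega)$ a \emph{witness}. It will be used to compare the members of a finite net.

\begin{lemma}[Size of the net]\label{lem:net}
For $\delta\in(0,1/2]$ there is a set $\cN$ of candidates with
$\log|\cN|\le(K/\delta)^Cmn\rho\log(e/\rho)$
such that every candidate $(A,\gamma)$ has some $(A_0,\gamma_0)\in\cN$ with $\|A-A_0\|\le\delta\sqrt m$ and $\|\gamma-\gamma_0\|_\infty\le\delta$.
\end{lemma}

Both statements are proved in Appendix~\ref{app:upper}.

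\subsection{Two-stage algorithm}
Let $\phi$ clip a real number to $[-\Lambda,\Lambda]$, and put $\psi(a,b)=\phi(a)^4-3\phi(a)^2\phi(b)^2$. For a witness and data $X=(x(1),\ldots,x(2N))$, define
\begin{equation}\label{eq:F}
F(X)=\frac1{mN}\sum_{t=1}^N\sum_{q=1}^r\omega_q\,\psi\bigl(\ip{y_q}{x(2t-1)},\ip{y_q}{x(2t)}\bigr).
\end{equation}
The first stage of Algorithm~\ref{alg:general} is a tournament in the manner of Le Cam and Birg\'e \cite{Birge}. Its winner is only guaranteed to demix. A second stage uses the demixed signals to estimate the columns.

\begin{algorithm}[H]
\caption{Two-stage estimator.}\label{alg:general}
\KwIn{$T$ samples and $m,K,\alpha,\rho$. Set $N=\lfloor T/4\rfloor$, and let $J$ be the least odd integer at least $3+\log(1/\rho)$. Set $\Lambda=L^{C_1}$, $\delta=L^{-C_2}$, $\eta=L^{C_3}\sqrt{J/N}$, with absolute constants fixed in Appendix~\ref{app:upper}.}
\KwOut{A matrix $\widehat A$ with unit columns.}
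\begin{itemize}
\item \textbf{Stage 1} (first $2N$ samples). For each ordered pair in $\cN$ whose second matrix does not demix the first, fix a witness and hold a contest. A candidate wins if its value of $\Phi$ is strictly closer to $F(X)$ than that of its opponent. Let $(B,\beta)$ win all its contests, or be arbitrary if no candidate does. Let $v_q^\T$ be the rows of $B^\dagger$.
\item \textbf{Stage 2} (next $2N$ samples). Estimate $\E x_i^2$ by a median of means $\widehat\mu_i$ with order $\log(en)$ blocks, and set $\widehat\sigma_i^2=2(1+\widehat\mu_i)$.
\item Estimate $\cC(v_q,v_q,v_q,e_i)$ by the median of means $\widetilde z_{i,q}$ of \eqref{eq:kernel} with $J$ blocks.
\item Let $\widehat a_q$ be the normalization of $\widehat z_q=(\soft(\widetilde z_{i,q};\eta\widehat\sigma_i))_{i=1}^n$, or any unit vector if $\widehat z_q=0$.
\end{itemize}
\end{algorithm}

\subsection{Sample complexity analysis}

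\begin{theorem}[Upper bound]\label{thm:upper}
Let Assumption~\ref{ass:model} hold with $A\in\cA(\rho)$, where $1/m\le\rho\le1$. If
\[
T\ge(K/\alpha)^C\,n\rho\log(e/\rho),
\]
then Algorithm~\ref{alg:general} achieves $\err(\widehat A,A)\le C\alpha$ with probability at least $0.9$.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. The matching lower bound, proved in Appendix~\ref{app:lower}, holds even when the source and noise laws are known.

\begin{theorem}[Lower bounds]\label{thm:lower}
There are absolute constants $c,n_0>0$ and $\alpha_0\in(0,1/2]$ with the following property. Let $n\ge n_0$, let the sources be uniform random signs, let $\Sigma=I$, and let $\widehat A$ be any estimator.
\begin{itemize}
\item[(i)] If $2/m\le\rho\le1$ and $T\le cn\rho\log(e/\rho)$, there is a nonnegative $A\in\cA(\rho)$ with $\|A\|_{\op}\le\sqrt{m\rho}$ such that $\Pb(\err(\widehat A,A)\le\alpha_0)\le1/2$.
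\item[(ii)] If $A_1$ has unit columns, $\|A_1\|_{\op}\le3$ and $T\le cn$, there is a rotation $O$ such that $A=OA_1$ satisfies $\Pb(\err(\widehat A,A)\le1/2)\le1/2$.
\end{itemize}
\end{theorem}

Part (ii) is a version for our model of the linear lower bound in \cite{AY}. We include it for comparison.

\subsection{Sample complexity of Semi-NNICA}
For a class $\mathcal B$ of matrices, let $T^*(\mathcal B)$ be the least $T$ for which some estimator achieves $\err\le\alpha$ with probability at least $0.9$ in every model that satisfies Assumption~\ref{ass:model} with $A\in\mathcal B$.

\begin{corollary}[The value of nonnegativity]\label{cor:main}
Fix $K\ge3$ and $\alpha\in(0,\alpha_0]$. For $n\ge n_0$, $2\le m\le n$ and $2/m\le\rho\le1$, up to factors depending only on $K$ and $\alpha$,
\begin{align*}
T^*(\{A\ge0:\rho(A)\le\rho\})&\asymp n\rho\log(e/\rho),\\
T^*(\{A\ge0:\|A\|_{\op}\le K\})&\asymp(n/m)\log(em),\\
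T^*(\{A:A^\T A=I\})\asymp T^*(\R^{n\times m})&\asymp n.
\end{align*}
\end{corollary}

\begin{proof}
For the upper bounds, apply Theorem~\ref{thm:upper} with accuracy $c\alpha$ and coherence parameter $\rho$, $\min\{1,K^2/m\}$ and $1$, respectively. For the lower bounds, use Theorem~\ref{thm:lower}(i) with $\rho$ and with $2/m$, and Theorem~\ref{thm:lower}(ii) with $A_1^\T A_1=I$.
\end{proof}

\begin{remark}
A small error also gives a demixing matrix. If $\err(\widehat A,A)\le\alpha$, then $\|\widehat A-A\Pi\|^2\le2\alpha m$ for a signed permutation matrix $\Pi$. Let $W$ be the pseudoinverse of $\widehat A$ after its singular values below $1/(2K)$ are set to zero. By Mirsky's inequality there are at most $8K^2\alpha m$ of these. Since $\|W\|_{\op}\le2K$, we get $\|WA\Pi-I\|^2\le32K^2\alpha m$.
\end{remark}

\section{Solving the well-conditioned model in polynomial time}\label{sec:poly}

In this section, Assumption~\ref{ass:model} holds, $A\ge0$, and $\|A\|_{\op}\le K$. \emph{Polynomial time} means a number of arithmetic operations and singular value decompositions, of order at most $n^2$, that is polynomial in $n$, $T$ and $L$. The first step estimates the cumulant tensor.

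\begin{lemma}[The tensor estimate]\label{lem:denoise}
Let $\delta\in(0,1/2]$ and $T\ge(K/\delta)^C\min\{(n/m)^4,n^2\}\log n$. One can compute in polynomial time a tensor $\widehat\cC$ such that $\|\widehat\cC-\cC\|\le\delta\sqrt m$ with probability at least $0.98$.
\end{lemma}

For large $m$, this error is much larger than a single component of $\cC$. Decomposition under large errors has been studied by sum-of-squares and spectral methods \cite{MSS,SS}. Nonnegativity permits a simpler approach, because it forces a typical sensor to be dominated by a few sources. We apply a version of Jennrich's matrix pencil method \cite{Harshman} to each sensor and combine the results by voting. Put $\kappa=1/(20L)$. The parameters $\tau,\nu,\xi,1/\ell_{\max}\ge L^{-C}$ are fixed in Appendix~\ref{app:poly}. Distances refer to $d$.

\begin{algorithm}[H]
\caption{Sensor-wise decomposition.}\label{alg:poly}
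\KwIn{A tensor $\widehat\cC$ and $m,K,\alpha$.}
\KwOut{A matrix $\widehat A$ with unit columns.}
\begin{itemize}
\item Draw independent $g,h\sim N(0,I_n)$. Put $g_\varphi=g\cos\varphi+h\sin\varphi$ and $h_\varphi=h\cos\varphi-g\sin\varphi$.
\item \textbf{For} each sensor $i$ whose weight $w_i=\|\widehat\cC(e_i,\cdot,\cdot,\cdot)\|$ is positive:
\begin{itemize}
\item[$\bullet$] For $\varphi\in\xi\mathbb Z\cap[0,2\pi]$, set $M=\widehat\cC(e_i,g_\varphi,\cdot,\cdot)/w_i$ and $M'=\widehat\cC(e_i,h_\varphi,\cdot,\cdot)/w_i$. Let $\mathcal V$ be spanned by the right singular vectors of $M'$ with singular values at most $\nu$. If the maximum of $\|Mv\|$ over unit $v\in\mathcal V$ is at least $\tau$, record $Mv/\|Mv\|$ for a maximizer.
\item[$\bullet$] The \emph{list} of $i$ is a maximal subset of its recorded vectors with mutual distances greater than $2\kappa$. Empty the list if it has more than $\ell_{\max}$ elements.
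\end{itemize}
\item The \emph{score} of a listed vector is the sum of $w_i^2$ over sensors whose lists contain a vector within $2\kappa$ of it. Among vectors with score at least $1/(8K^4)$, select a maximal subset with mutual distances greater than $6\kappa$.
\item Delete or add arbitrary unit vectors to obtain exactly $m$ columns.
\end{itemize}
\end{algorithm}

\begin{lemma}[The decomposition step]\label{lem:decomp}
If $\|\widehat\cC-\cC\|\le L^{-C}\sqrt m$, then Algorithm~\ref{alg:poly} achieves $\err(\widehat A,A)\le C\alpha$ with probability at least $0.98$.
\end{lemma}

The two lemmas are proved in Appendix~\ref{app:poly}. Combining them, with $c\alpha$ in place of $\alpha$, gives the following theorem.

\begin{theorem}[Polynomial-time recovery]\label{thm:poly}
Let Assumption~\ref{ass:model} hold with $A\ge0$ and $\|A\|_{\op}\le K$. If
\[
T\ge(K/\alpha)^C\min\{(n/m)^4,n^2\}\log n,
\]
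then a randomized polynomial-time algorithm achieves $\err(\widehat A,A)\le\alpha$ with probability at least $0.9$.
\end{theorem}

\section{Limits of low-degree algorithms}\label{sec:hard}

When $n/m$ is large, Theorem~\ref{thm:poly} uses more samples than Corollary~\ref{cor:main} requires. We relate this gap to a hidden-direction problem of the kind studied in \cite{DKS}. Let
\[
k=\lfloor\min\{n/(8m),\sqrt n\}\rfloor.
\]
Under $H_0$, the samples are standard Gaussian in $\R^n$. Under $H_1$, one draws $a=k^{-1/2}\one_S$ for a uniform $k$-subset $S$. Given $a$, the samples are independent copies of $\frac12as+N(0,I-\frac14aa^\T)$, where $s$ is an independent random sign.

\begin{proposition}[Reduction and low-degree bound]\label{prop:hard}
Let $n\to\infty$ with $k/\log n\to\infty$.
\begin{itemize}
\item[(i)] Suppose an estimator using $T$ samples achieves $\err\le0.1$ with probability at least $0.9$ in every model of Section~\ref{sec:poly} with $K=3$. With polynomial overhead and $C\log n$ more samples, it gives a test of $H_0$ against $H_1$ with level $o(1)$ and power at least $0.6-o(1)$.
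\item[(ii)] If $T\le ck^4/D^4$, every polynomial $f$ of degree at most $D$ in $T$ samples satisfies
\[
|\E_{H_1}f-\E_{H_0}f|^2\le C\,TD^4k^{-4}\operatorname{Var}_{H_0}f.
\]
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:hard}. Bounds such as (ii), with $D$ polylogarithmic in $n$, are commonly taken as evidence against polynomial-time tests \cite{KWB}. Since $k^4\asymp\min\{(n/m)^4,n^2\}$, this suggests that Theorem~\ref{thm:poly} is optimal up to logarithms. It also suggests that, in the worst case, nonnegativity lets efficient algorithms pass the $n^2$ barrier only when $m$ exceeds about $\sqrt n$.

\section{Conclusions}\label{sec:concl}

Under Assumption~\ref{ass:model} and at fixed small average error, a nonnegative mixing matrix with mean coherence at most $\rho\in[2/m,1]$ needs order $n\rho\log(e/\rho)$ samples. For well-conditioned square mixtures the saving is exponential and is attained in polynomial time. When $\rho$ is a constant, the saving is at most a constant factor.

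The exponents of $K/\alpha$ are large and have not been optimized, and we report no experiments. The error is an average, so a small fraction of the columns may be missed. It remains open to find the polynomial-time sample complexity without a bound on $\|A\|_{\op}$, and to decide whether the descent algorithms of \cite{CDLH}, applied to a thresholded cumulant tensor, achieve a similar saving.

\appendix

\section{Auxiliary results and proof of the upper bound}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:witness}]
Let $u_p$ and $v_q$ be the columns of $U=(A^\dagger)^\T$ and $V=(B^\dagger)^\T$. Both matrices have spectral norm at most $K$. Put $R=V^\T A$ and $\Delta=\cC_{A,\gamma}-\cC_{B,\beta}$. Each column of $R$ has norm at most $K$, so $Q_0=\{q:\|R_{q,:}\|\le L\}$ has at least $(1-\alpha)m$ elements.

\emph{Step 1: many separating directions.}
Form a bipartite graph by joining $q\in Q_0$ to $p$ when $|R_{q,p}|>\theta$. All degrees are at most $L^2/\theta^2$. Call $q\in Q_0$ \emph{defective} in any of the following cases.
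\begin{itemize}
\item[(a)] $\|R_{q,:}\|_\infty<L^{-4}$. Then $|\cC_{A,\gamma}(v_q^4)|\le2K^4L^{-6}\le1/(2K)$, while $\cC_{B,\beta}(v_q^4)=\beta_q$.
\item[(b)] $q$ has two neighbors $p\ne p'$. On the vectors $u_p,u_{p'}$, the bilinear form $\cC_{A,\gamma}(v_q,v_q,\cdot,\cdot)$ has matrix $\Diag(\gamma_pR_{q,p}^2,\gamma_{p'}R_{q,p'}^2)$. The form $\cC_{B,\beta}(v_q,v_q,\cdot,\cdot)$ has rank one. The difference of the two $2\times2$ matrices therefore has spectral norm at least $\theta^2/K$.
\item[(c)] $q$ shares a neighbor $p$ with some $q'\ne q$. Then $\Delta(v_q,v_{q'},u_p,u_p)=\gamma_pR_{q,p}R_{q',p}$.
\end{itemize}
The nondefective indices of $Q_0$ satisfy \eqref{eq:demix} with an injective $\pi$. As $B$ does not demix $A$, more than $\alpha m$ indices are defective.

In each case, $|\Delta|\ge\theta^2/(2K)$ on some four columns of $(U\ V)$ whose indices are within graph distance two of $q$. By the polarization identity
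\[
\Delta(f_1,f_2,f_3,f_4)=\frac1{384}\sum_{o\in\{\pm1\}^4}o_1o_2o_3o_4\,\Delta\Bigl(\bigl(\textstyle\sum_jo_jf_j\bigr)^4\Bigr),
\]
a signed sum $z_q$ of these four vectors has $|\Delta(z_q^4)|\ge12\theta^2/K\ge2L^{-41}$.

Write the matrix with columns $z_q$ as $Z=(U\ V)S$. The columns of $S$ have $\ell_1$ norm at most $4$. By the degree bound, its rows have $\ell_1$ norm at most $L^C$. Schur's test gives $\|Z\|_{\op}\le M_1$ for some $M_1=L^C$.

\emph{Step 2: removing directions of large variance.}
Let $P$ be the spectral projector of $AA^\T+BB^\T$ for the eigenvalues at most $\tau^2$, and let $P'=I-P$. That matrix has trace $2m$, so $P'$ has rank at most $2m/\tau^2$. Hence
\[
\tau^2\|P'Z\|^2+\|A^\T PZ\|^2+\|A^\T P'Z\|^2+\|B^\T PZ\|^2+\|B^\T P'Z\|^2\le6M_1^2m.
\]
Put $M_2=4M_1/\sqrt\alpha$. After discarding fewer than $\alpha m/2$ columns of $Z$, each remaining column contributes at most $M_2^2$ to the left side. For these columns set $y_q=Pz_q$.

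Since $A$ has unit columns, $\|A^\T P'z_q\|_\infty\le M_2/\tau$. Therefore
\[
\|A^\T(z_q-y_q)\|_4\le\|A^\T P'z_q\|_\infty^{1/2}\|A^\T P'z_q\|^{1/2}\le M_2\tau^{-1/2}.
\]
Both $\|A^\T z_q\|_4$ and $\|A^\T y_q\|_4$ are at most $2M_2$. H\"older's inequality gives
\[
|\cC_{A,\gamma}(z_q^4)-\cC_{A,\gamma}(y_q^4)|\le64K^4M_2^4\tau^{-1/2},
\]
and the same holds for $(B,\beta)$. For a sufficiently large $\tau=L^C$, we obtain $|\Delta(y_q^4)|\ge L^{-41}$ for at least $\alpha m/2\ge m/L$ indices.

Take $\omega_q=\operatorname{sign}\Delta(y_q^4)$. The three spectral norms in the statement are at most $\tau M_1$, because $\|A^\T P\|_{\op}$ and $\|B^\T P\|_{\op}$ are at most $\tau$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
By \eqref{eq:l1}, $\|A\|_1\le m\sqrt{n\rho}$. Let $k_0=\min\{nm,\lceil16mn\rho/\delta^2\rceil\}$. Keeping only the $k_0$ entries of largest modulus changes $A$ by at most $\delta\sqrt m/4$: the change is zero if $k_0=nm$, and at most $\|A\|_1/\sqrt{k_0}$ otherwise. The ball of radius $\sqrt m$ in $\R^{k_0}$ has a $\delta\sqrt m/4$-net of size at most $(12/\delta)^{k_0}$.

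Thus $\cA(\rho)$ is covered by $\binom{nm}{k_0}(12/\delta)^{k_0}$ balls of radius $\delta\sqrt m/2$. Choose a member of $\cA(\rho)$ in each ball that meets it. Since $k_0\ge nm\rho$, we have $\log\binom{nm}{k_0}\le k_0\log(e/\rho)$. A grid of size $(CK^4/\delta)^m$ suffices for $\gamma$, and $m\le mn\rho$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $(A_0,\gamma_0)\in\cN$ approximate the true pair $(A,\gamma)$ as in Lemma~\ref{lem:net}. Let $M=L^C$ be the bound in Proposition~\ref{prop:witness}.

\emph{Step 1: bias in the tournament.}
Consider a contest involving $(A_0,\gamma_0)$, so that $\|Y\|_{\op}$ and $\|A_0^\T Y\|_{\op}$ are at most $M$. The function $\psi$ is $12\Lambda^3$-Lipschitz. Hence
\begin{equation}\label{eq:lip}
|F(X)-F(X')|\le12\Lambda^3(mN)^{-1/2}\|Y^\T(X-X')\|.
\end{equation}
Write $X=AS+\Xi$, with $S$ the source matrix and $\Xi$ the noise matrix. Obtain $\bar S$ from $S$ by setting the entries larger than $1/\delta$ in modulus to zero and then subtracting the expectation. Put $X_0=A_0S+\Xi$ and $\bar X=A_0\bar S+\Xi$. By independence of the centered entries,
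\[
\E\|X-X_0\|^2\le2K^2\delta^2mN,\qquad \E\|X_0-\bar X\|^2\le2K^8\delta^6mN.
\]
By Markov's inequality and \eqref{eq:lip}, there is one event of probability at least $0.99$ on which, for all these contests simultaneously,
\[
|F(X)-F(\bar X)|+|\E F(\bar X)-\E F(X_0)|\le C\Lambda^3MK^4\delta.
\]
Clipping changes the mean of a term in $F(X_0)$ by at most $7\Lambda^{-4}$ times the eighth moment of $\ip{y_q}{A_0s+\varepsilon}$. So \eqref{eq:mom} gives
\[
|\E F(X_0)-\Phi(A_0,\gamma_0)|\le C(KM)^8\Lambda^{-4}+\delta M^4.
\]
Choose $\Lambda=L^{C_1}$, and then $\delta=L^{-C_2}$, so that both right sides are at most $L^{-44}$ and $K^2\delta^2\le\alpha\theta^2$.

\emph{Step 2: concentration.}
Put $\ell=12\Lambda^3M/\sqrt{mN}$ and $G(\bar S)=\E[F(\bar X)\mid\bar S]$. By \eqref{eq:lip} and Gaussian concentration,
\[
\Pb(|F(\bar X)-G(\bar S)|>t)\le2\exp\bigl(-t^2/(2K^2\ell^2)\bigr).
\]
The function $G$ is $\ell$-Lipschitz, and each entry of $\bar S$ ranges over an interval of length $2/\delta$. Changing $j$ entries therefore changes $G$ by at most $2\ell\sqrt j/\delta$.

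In a product of $N_0$ probability spaces, the points at Hamming distance at least $j$ from a set of measure at least $1/2$ have measure at most $2e^{-j^2/N_0}$ \cite[Prop.~2.1.1]{Talagrand}. Apply this with $N_0=2mN$ to the sets where $G$ is at most, or at least, its median. We get
\[
\Pb(|G-\operatorname{med}G|>t)\le4\exp(-t^4mN/L^C).
\]
Integration gives $|\E G-\operatorname{med}G|\le L^C(mN)^{-1/4}$. Thus, for $N\ge L^C$,
\[
\Pb\bigl(|F(\bar X)-\E F(\bar X)|>L^{-44}\bigr)\le6\exp(-mN/L^C).
\]
There are at most $2|\cN|$ contests involving $(A_0,\gamma_0)$. By Lemma~\ref{lem:net} and the assumption on $T$, a union bound applies. With probability at least $0.98$, every one of these contests has
\[
|F(X)-\Phi(A_0,\gamma_0)|\le3L^{-44}<L^{-42}/2.
\]
Then $(A_0,\gamma_0)$ wins all its contests. The selected pair $(B,\beta)$ also wins all its contests, so the two did not meet. Hence $B$ demixes $A_0$. We condition on such an outcome of Stage~1.

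\emph{Step 3: the target of Stage 2.}
Since $\|B^\dagger(A-A_0)\|^2\le\alpha\theta^2m$, at most $\alpha m$ rows of this matrix have norm greater than $\theta$. So there are a set $Q$ with $|Q|\ge(1-3\alpha)m$ and an injection $\pi$ such that $R=B^\dagger A$ satisfies
\[
\|R_{q,:}\|\le2L,\qquad \tfrac12L^{-4}\le|R_{q,\pi(q)}|\le K,\qquad |R_{q,p}|\le2\theta\quad(p\ne\pi(q))
\]
for $q\in Q$. For these $q$,
\[
z_q:=\cC(v_q,v_q,v_q,\cdot)=\sum_p\gamma_pR_{q,p}^3a_p=t_qa_{\pi(q)}+r_q,
\]
where $L^{-13}/8\le|t_q|\le2L^7$ and $\|r_q\|\le2K^4(2\theta)(2L)^2\le16L^{-14}$. In particular, $\|r_q\|/|t_q|\le C\alpha$.

\emph{Step 4: thresholding.}
Put $\sigma_i^2=1+\E x_i^2$, so that $\sum_i\sigma_i^2\le3K^2n$. From $1/K\le2\E s_p^4\le2(\E s_p^2)^{2/3}K^{8/3}$ we get $\E s_p^2\ge K^{-C}$. With \eqref{eq:mom}, this gives $\|x_i\|_{L^8}\le K^C\sigma_i$.

The function $u\mapsto u\log(en/u)$ increases on $[1,n]$, so $n\rho\log(e/\rho)\ge\log(en)$. By Lemma~\ref{lem:mom}, the event $\mathcal H$ that $\sigma_i\le\widehat\sigma_i\le2\sigma_i$ for all $i$ has probability at least $0.99$.

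For $q\in Q$, the variable \eqref{eq:kernel} used for $\widetilde z_{i,q}$ has variance at most $L^C\sigma_i^2$. For $C_3$ large, Lemma~\ref{lem:mom} shows that $\zeta_{i,q}=(|\widetilde z_{i,q}-z_{i,q}|-\eta\sigma_i)_+$ has $\E\zeta_{i,q}^2\le\rho\eta^2\sigma_i^2$. On $\mathcal H$, \eqref{eq:soft} gives
\[
|\widehat z_{i,q}-t_qA_{i,\pi(q)}|\le2|r_{i,q}|+\bigl(4\eta\sigma_i|t_qA_{i,\pi(q)}|\bigr)^{1/2}+\zeta_{i,q}.
\]
By \eqref{eq:l1} and Cauchy--Schwarz, $\sum_{i,p}\sigma_i|A_{i,p}|\le2Km\sqrt{n\rho}$. Also $d(\widehat a_q,a_{\pi(q)})\le\|\widehat z_q-t_qa_{\pi(q)}\|/|t_q|$. Since $\pi$ is injective, summation yields
\[
\E\Bigl[1_{\mathcal H}\,\frac1m\sum_{q\in Q}d(\widehat a_q,a_{\pi(q)})^2\Bigr]\le C\alpha^2+L^C\bigl(\eta\sqrt{n\rho}+\eta^2n\rho\bigr).
\]
We have $\eta^2n\rho\le L^Cn\rho\log(e/\rho)/N$, so the right side is at most $C\alpha$ under the assumption on $T$. The indices outside $Q$ add at most $3\alpha$ to the error. Markov's inequality completes the proof.
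\end{proof}

\section{Proof of the lower bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $A$ be a function of a random parameter $G$. By convexity, the relative entropy of one sample with respect to $N(0,I)$ is at most $\E\|As\|^2/2=m/2$. So the mutual information of $G$ and $\widehat A$ is at most $Tm/2$. We use Fano's inequality in the following form. If an event determined by $(G,\widehat A)$ has probability at most $p_0$ under the product of the marginals, its true probability is at most
\begin{equation}\label{eq:fano}
(Tm/2+\log2)/\log(1/p_0).
\end{equation}

We first prove (i). Let $b=\lfloor n/m\rfloor$ and $n'=bm\ge n/2$. The rows of $A$ beyond the first $n'$ will be zero, and we omit them. Let $A_0=(a_{0,1},\ldots,a_{0,m})$ consist of the normalized indicators of $m$ disjoint blocks of $b$ rows. Call the zero positions of $A_0$ \emph{free}. Put $u=\rho/(24e^2)$ and $k=n'u$. Then $k\ge mu\ge c$ and $mk\ge cn$.

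\emph{Step 1: a random pattern.}
Let $G$ be an $n'\times m$ matrix of independent Bernoulli$(u)$ entries, and let $\bar G=G-u\one\one^\T$. For $n\ge n_0$, the following hold together with probability at least $0.9$:
\begin{itemize}
\item[(a)] $y^\T\bar Gz\le Cn'\sqrt{mu}$ for all sign vectors $y,z$;
\item[(b)] $\|G\one\|^2\le Cn'(mu)^2$ and $\|G^\T\one\|^2\le Cmk^2$;
\item[(c)] $G$ has at most $2mk$ ones, and at least $3mk/8$ of them are in free positions.
\end{itemize}
Here (a) follows from Bernstein's inequality and a union bound, (b) from Markov's inequality, and (c) from Chebyshev's inequality. If any of them fails, set $A=A_0$.

Otherwise we trim $\bar G$ by factorization, an idea used for random graphs in \cite{LLV}. By (a) and Grothendieck's factorization theorem \cite[Thm.~2.1]{Pisier}, there are probability vectors $\lambda,\lambda'$ such that, for all real $y,z$,
\[
|y^\T\bar Gz|\le Cn'\sqrt{mu}\,\Bigl(\sum_i\lambda_iy_i^2\Bigr)^{1/2}\Bigl(\sum_p\lambda_p'z_p^2\Bigr)^{1/2}.
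\]
Obtain $H$ from $\bar G$ by setting to zero the rows with $\lambda_i>1/(c_1n')$ and the columns with $\lambda_p'>1/(c_1m)$. Then $\|H\|_{\op}\le C\sqrt k/c_1$.

At most a fraction $c_1$ of the rows and of the columns is removed. By (b) and Cauchy--Schwarz, these contain at most $C\sqrt{c_1}\,mk$ ones of $G$. Fix the absolute constant $c_1$ so that this is at most $mk/8$. The set $\Omega$ of free positions that carry a one of $G$ and were not removed then satisfies $mk/4\le|\Omega|\le2mk$.

\emph{Step 2: the mixing matrix.}
Fix an absolute constant $t\in(0,1/4]$ with $t\|H\|_{\op}\le\sqrt k/4$, and set
\[
\widetilde A=A_0+\frac t{\sqrt k}(u\one\one^\T+H)=A_0\bigl(I+tu\sqrt{b/k}\,\one\one^\T\bigr)+\frac t{\sqrt k}H.
\]
The first expression shows that $\widetilde A\ge A_0\ge0$. The second shows that $\sigma_{\min}(\widetilde A)\ge3/4$. Each column differs from that of $A_0$ by at most $t\sqrt u+1/4\le1/2$, so its norm lies in $[1,3/2]$.

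Let $A$ be $\widetilde A$ with normalized columns. Then $\sigma_{\min}(A)\ge1/2$ and $d(a_p,a_{0,p})\le1/2$. Since $m\rho\ge2$,
\[
\|A\|_{\op}\le5/4+t\sqrt{mu}\le\sqrt{m\rho}.
\]
Hence $\rho(A)\le\rho$ and $A\in\cA(\rho)$. The entries of $A$ on $\Omega$ are at least $2t/(3\sqrt k)$. Its other free entries are at most $t/(3\sqrt k)$.

\emph{Step 3: decoding the pattern.}
For each $q$, let $p(q)$ maximize $|\ip{\widehat a_q}{a_{0,p}}|$. Let $\widehat\Omega$ consist of all free positions $(i,p(q))$ with $|\widehat A_{i,q}|\ge t/(2\sqrt k)$.

Suppose that $\err(\widehat A,A)\le\alpha_0$, and fix an optimal matching. At most $25\alpha_0m$ matched pairs are at distance greater than $1/5$. Since columns are unit vectors, each such pair accounts for at most $Ck/t^2$ positions of $\Omega\cup\widehat\Omega$.

Every other pair $(a_p,\widehat a_q)$ has $d(\widehat a_q,a_{0,p})\le0.7<1/\sqrt2$, so $p(q)=p$. Each misclassified entry contributes at least $t^2/(36k)$ to $\||\widehat a_q|-a_p\|^2$, which is at most $2d(\widehat a_q,a_p)^2$. Therefore $|\widehat\Omega\triangle\Omega|\le C\alpha_0mk/t^2\le mk/8$ for a small absolute $\alpha_0$.

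Thus success, together with (a)--(c), implies that $|\widehat\Omega|\le3mk$ and that $\widehat\Omega$ contains at least $mk/8$ ones of $G$. If $\widehat A$ were independent of $G$, the Chernoff bound would give this event probability at most $(24eu)^{mk/8}=(\rho/e)^{mk/8}$. By \eqref{eq:fano}, its true probability is at most $0.1$ when $T\le cn\rho\log(e/\rho)$ and $n\ge n_0$. The average success probability is then at most $0.2$, which proves (i).

For (ii), let $O$ be Haar distributed on $SO(n)$. If $\err(\widehat A,A)\le1/2$, then $\ip{\widehat A\Pi}{OA_1}\ge m/2$ for a signed permutation matrix $\Pi$. For fixed $\widehat A$ and $\Pi$, the left side is a centered $3\sqrt m$-Lipschitz function of $O$. An $\ell$-Lipschitz function on $SO(n)$, $n\ge3$, exceeds its mean by $t$ with probability at most $\exp(-cnt^2/\ell^2)$ \cite[Thm.~5.17]{Meckes}. We may therefore take $p_0=2^mm!\,e^{-cnm}$ in \eqref{eq:fano}, which proves (ii) for $n\ge n_0$.
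\end{proof}

\section{Proofs of the polynomial-time lemmas}\label{app:poly}

The singular values of $A$ lie in $[1/K,K]$. So for any tensors $\mathcal M_p$ of a common shape,
\begin{equation}\label{eq:riesz}
K^{-2}\sum_p\|\mathcal M_p\|^2\le\Bigl\|\sum_pa_p\otimes\mathcal M_p\Bigr\|^2\le K^2\sum_p\|\mathcal M_p\|^2.
\end{equation}
Nonnegativity gives
\begin{equation}\label{eq:rowcol}
\sum_p\|a_p\|_1^2=\|A^\T\one\|^2\le K^2n,\qquad \sum_i\|A_{i,:}\|_1^2=\|A\one\|^2\le K^2m.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:denoise}]
We give one estimator for each term of the minimum.

First, estimate every entry of $\cC$ from \eqref{eq:kernel} by a median of means with order $\log n$ blocks. By \eqref{eq:mom} and Lemma~\ref{lem:mom}, with probability at least $0.98$ all errors are at most $\eta=K^C\sqrt{(\log n)/T}$. Let $\widehat\cC$ be the soft threshold of this estimate at level $\eta$.

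Write $\cC=\cC'+\cC''$, where $\cC'$ contains the components with $\|a_p\|_1^2>\eta^{-1/2}$. By \eqref{eq:rowcol} there are at most $K^2n\sqrt\eta$ of these, so \eqref{eq:riesz} gives $\|\cC'\|^2\le K^Cn\sqrt\eta$. Also $\|\cC''\|_1\le2K^6n\eta^{-1/2}$. By \eqref{eq:soft},
\[
\|\widehat\cC-\cC\|^2\le2\|\cC'\|^2+4\eta\|\cC''\|_1\le K^Cn\sqrt\eta.
\]
This is at most $\delta^2m$ when $T\ge(K/\delta)^C(n/m)^4\log n$.

Second, view $\cC$ as an $n^2\times n^2$ matrix of rank at most $m$. Direct expansion gives
\[
\cC=\tfrac12\E(zz^\T-z'z'^\T),\qquad z=x\otimes x-x'\otimes x',\qquad z'=x\otimes x'+x'\otimes x.
\]
For a unit $y\in\R^{n^2}$, $\ip yz$ is a centered quadratic form in the sources and the standardized noise. Its coefficient matrix has norm at most $K^C$, so \eqref{eq:whittle} gives $\|\ip yz\|_{L^4}\le K^C$. Thus $\|\E zz^\T\|_{\op}\le K^C$ and $\Pb(\|z\|>Hn)\le K^C/H^2$. By Cauchy--Schwarz, replacing $z$ by zero when $\|z\|>Hn$ changes $\E zz^\T$ by at most $K^C/H$ in spectral norm.

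By the matrix Bernstein inequality \cite{Tropp}, with probability at least $0.99$ the empirical second moment of the truncated vectors differs from its mean by at most
\[
K^C\bigl(Hn\sqrt{(\log n)/T}+H^2n^2(\log n)/T\bigr)
\]
in spectral norm. The same holds for $z'$. Taking $H=(K/\delta)^C$ and $T\ge(K/\delta)^Cn^2\log n$, we estimate $\cC$ within $\delta/3$ in spectral norm. The best approximation $\widehat\cC$ of rank at most $m$ to this estimate is within $2\delta/3$ of $\cC$ in spectral norm. Hence $\|\widehat\cC-\cC\|\le\sqrt{2m}\cdot2\delta/3\le\delta\sqrt m$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decomp}]
Put $\mu=\alpha/(3K^6)$ and $\tau=\mu\alpha/(4K^2)$. Choose $\beta,\tau_1,\chi,\nu,\xi,\delta$ in this order, each equal to $L^{-C}$ with an absolute exponent that is sufficiently large in terms of the earlier ones. Set $\ell_{\max}=4K^2/(\tau^2\sqrt\beta)$.

Let $\cE=\widehat\cC-\cC$, with $\|\cE\|\le\delta\sqrt m$. Write $\cC_i$ and $\cE_i$ for the slices with first index $i$. By \eqref{eq:riesz},
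\begin{equation}\label{eq:w}
\sum_iw_i^2\le9K^{10}m,\qquad \|A_{i,:}\|\le K^2\|\cC_i\|\le K^2(w_i+\|\cE_i\|).
\end{equation}
Write $(\ip g{a_p},\ip h{a_p})=r_p(\cos\varphi_p,\sin\varphi_p)$. Then $\E r_p^2=2$ and $\E r_p^4=8$.

\emph{Step 1: good sensors.}
Suppose that $w_i>0$ and $\|\cE_i\|\le\xi w_i$. Put $c_p=\gamma_pA_{i,p}/w_i$ and $d_p=c_pr_p$. By \eqref{eq:riesz}, $\sum_pc_p^2\le4K^2$. Call $p$ \emph{heavy} if $|d_p|\ge\tau_1$. Call such a sensor \emph{good} if
\begin{itemize}
\item[(a)] $\sum_pd_p^2\le K^2/\sqrt\beta$;
\item[(b)] $\|\cE_i(g,\cdot,\cdot)\|^2+\|\cE_i(h,\cdot,\cdot)\|^2\le\xi^2w_i^2/\beta$;
\item[(c)] $|\sin(\varphi_p-\varphi_q)|\ge\chi$ for all distinct heavy $p,q$.
\end{itemize}
All other sensors are \emph{bad}.

Each condition fails with probability at most $C\beta$. For (a) and (b) this is Markov's inequality, using $\|\sum_pd_p^2\|_{L^2}\le4\sqrt8K^2$ in (a). For (c), the probability that some index with $|c_p|\le\beta\tau_1^2/K$ is heavy is at most the sum of $8c_p^4/\tau_1^4$ over these indices, hence at most $32\beta^2$.

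There are at most $4K^4/(\beta^2\tau_1^4)$ other indices. Given $(r_q,\varphi_q)$, the variable $r_p\sin(\varphi_p-\varphi_q)=\ip{h_{\varphi_q}}{a_p}$ is centered Gaussian with variance $d(a_p,a_q)^2\ge K^{-2}$. Therefore
\[
\Pb(|\sin(\varphi_p-\varphi_q)|<\chi)\le\Pb(r_p>\chi^{-1/2})+K\sqrt\chi\le2\chi+K\sqrt\chi.
\]
A union bound over pairs proves the claim for small $\chi$.

\emph{Step 2: a good sensor records only true columns.}
Fix a good sensor. By (b), up to errors of norm at most $\xi/\sqrt\beta\le\nu$,
\[
M=A\Diag\bigl(d_p\cos(\varphi_p-\varphi)\bigr)A^\T,\qquad M'=A\Diag\bigl(d_p\sin(\varphi_p-\varphi)\bigr)A^\T.
\]
Suppose that $(\varphi,v)$ produces a recorded vector, and put $y_p=d_p\ip{a_p}v$. From $\|M'v\|\le\nu$ we get $\sum_py_p^2\sin^2(\varphi_p-\varphi)\le4K^2\nu^2$.

By (c), at most one heavy index $p$ has $|\sin(\varphi_p-\varphi)|<\chi/2$. The part of $y$ on the other heavy indices has norm at most $4K\nu/\chi$. Its part on the nonheavy indices has norm at most $K\tau_1$. Hence $Mv=ta_p+f$, where $|t|\le|d_p|$, $t=0$ if no such $p$ exists, and
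\[
\|f\|\le K^2\tau_1+4K^2\nu/\chi+\nu\le\kappa\tau.
\]
Since $\|Mv\|\ge\tau$, the index $p$ exists, $|d_p|\ge\tau/2$, and the recorded vector is within $\kappa$ of $a_p$. By (a), at most $\ell_{\max}$ columns arise in this way. Distinct columns are at distance at least $1/K>14\kappa$. So the list contains exactly one vector for each such column and is not emptied.

\emph{Step 3: a good sensor records every strong column.}
Suppose that $|d_p|\ge4K\tau$. Take a grid point with $|\varphi-\varphi_p|\le\xi$, and let $u$ be the normalized $p$-th row of $A^\dagger$. Then $\ip u{a_q}=0$ for $q\ne p$, and $1/K\le\ip u{a_p}\le1$. Thus
\[
\|M'u\|\le2K\xi/\sqrt\beta,\qquad \|Mu\|\ge2\tau,\qquad \|M\|_{\op}\le2K^3/\sqrt\beta.
\]
The distance from $u$ to $\mathcal V$ is at most $\|M'u\|/\nu$. For small $\xi$, the projection $u'$ of $u$ onto $\mathcal V$ has $\|Mu'\|\ge\tau$, so a vector is recorded. Since $p$ is heavy and $\xi<\chi/2$, Step~2 shows that this vector is within $\kappa$ of $a_p$.

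\emph{Step 4: voting.}
Let $W$ be the sum of $w_i^2$ over the bad sensors. By Step~1 and \eqref{eq:w}, $\E W\le\delta^2m/\xi^2+C\beta K^{10}m$. Also $\Pb(r_p<\alpha)\le\alpha^2/2$. With probability at least $0.98$, we therefore have $W\le C\beta K^{10}m$, and $r_p\ge\alpha$ for all but $C\alpha m$ indices. On this event, \eqref{eq:w} and \eqref{eq:rowcol} give
\begin{gather*}
\sum_{i\text{ bad}}\|A_{i,:}\|^2\le2K^4(W+\delta^2m)\le\alpha m,\\
\sum_{(i,p):\,A_{i,p}<\mu w_i}A_{i,p}^2\le\mu\sum_iw_i\|A_{i,:}\|_1\le3\mu K^6m=\alpha m.
\end{gather*}
Let $I_p$ be the set of good sensors with $A_{i,p}\ge\mu w_i$. Call $p$ \emph{visible} if $r_p\ge\alpha$ and $\sum_{i\in I_p}A_{i,p}^2\ge1/2$. All but $C\alpha m$ indices are visible.

Let $p$ be visible. For $i\in I_p$ we have $|d_p|\ge\mu\alpha/K=4K\tau$, so the list of $i$ has a vector within $\kappa$ of $a_p$. By \eqref{eq:w}, $A_{i,p}\le2K^2w_i$ for these sensors. Each such vector thus has score at least $\sum_{i\in I_p}w_i^2\ge1/(8K^4)$. By maximality, a selected vector lies within $7\kappa$ of $a_p$. Distinct visible indices give distinct selected vectors.

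It remains to count the selected vectors. One that receives score from a good sensor is within $3\kappa$ of a true column, so there are at most $m$ of these. The others receive all their score from bad sensors. Each listed vector is within $2\kappa$ of at most one selected vector, so their number is at most
\[
8K^4\ell_{\max}W\le CK^{16}\tau^{-2}\sqrt\beta\,m\le\alpha m.
\]
The last step of the algorithm therefore deletes at most $\alpha m$ vectors. Hence $\err(\widehat A,A)\le C\alpha+(7\kappa)^2\le C\alpha$.
\end{proof}

\section{Proof of the reduction and the low-degree bound}\label{app:hard}

\begin{proof}[Proof of Proposition~\ref{prop:hard}]
We first prove (i). Draw independent normalized indicators $a_2,\ldots,a_m$ of uniform $k$-subsets. Accept $H_0$ if $\Sigma'=2I-\sum_{p\ge2}a_pa_p^\T$ is not positive semidefinite. Otherwise replace each of the first $T$ samples $x$ by
\[
2x+\sum_{p\ge2}a_ps_p+N(0,\Sigma'),
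\]
with fresh random signs and noise, and run the estimator. Under $H_1$, put $a_1=a$. The new data follow \eqref{eq:model} with sign sources and noise covariance $6I-AA^\T$.

Given $a_p$, the variable $k\sum_{q\ne p}\ip{a_p}{a_q}$ is a sum of independent hypergeometric variables with total mean at most $mk^2/n\le k/8$. The Chernoff bound applies to such sums \cite{Hoeffding}, so it exceeds $k/2$ with probability at most $(e/4)^{k/2}$. By a union bound and Gershgorin's theorem, $\frac12I\preceq A^\T A\preceq\frac32I$ with probability $1-o(1)$. On this event $\Sigma'\succeq0$, and the model is one of those in Section~\ref{sec:poly} with $K=3$.

Both this event and the law of the new data are symmetric in the columns. Conditionally on the event,
\[
\E\min_qd(a_1,\widehat a_q)^2\le\E\err(\widehat A,A)\le0.2.
\]
With probability at least $0.6-o(1)$, some $q$ therefore has $\ip a{\widehat a_q}^2\ge1/2$. For a fresh original sample $x$, the fourth cumulant of $\ip{\widehat a_q}x$ is then $-\frac18\ip a{\widehat a_q}^4\le-1/32$. Under $H_0$ it is zero for every $q$. By Lemma~\ref{lem:mom}, $C\log n$ fresh samples estimate all $m$ cumulants within $1/100$ with probability $1-o(1)$. We reject $H_0$ if one estimate is below $-1/64$.

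For (ii) we use the standard Hermite expansion; see \cite{KWB,MW}. Given $a$, the likelihood ratio of one sample is $\sum_j\mu_jh_j(\ip ax)$, where the $h_j$ are the orthonormal Hermite polynomials. The law of $\frac12s+N(0,3/4)$ is symmetric, has unit variance, and has bounded density with respect to $N(0,1)$. So $\mu_0=1$, $\mu_1=\mu_2=\mu_3=0$, and $\sum_j\mu_j^2\le C$.

Let $a'$ be an independent copy of $a$. The projection of the full likelihood ratio onto the centered polynomials of degree at most $D$ has squared norm
\[
V=\sum_{1\le j_1+\cdots+j_T\le D}\E\prod_{t=1}^T\mu_{j_t}^2\ip a{a'}^{j_t}\le\sum_{1\le l\le D/4}(CT)^l\,\E\ip a{a'}^{4l}.
\]
Here $l$ counts the nonzero $j_t$, and we used $0\le\ip a{a'}\le1$.

The overlap $Z=k\ip a{a'}$ is hypergeometric, and its $j$-th factorial moment is at most $(k^2/n)^j\le1$. Hence $\E Z^j$ is at most the $j$-th Bell number, which is at most $j^j$. It follows that
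\[
V\le\sum_{l\ge1}(CTD^4/k^4)^l\le CTD^4/k^4
\]
when $T\le ck^4/D^4$. Cauchy--Schwarz gives the claim.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AR} N. Abrahamsen and P. Rigollet, \emph{Sparse Gaussian ICA}, arXiv:1804.00408, 2018.
\bibitem{AGMS} S. Arora, R. Ge, A. Moitra, and S. Sachdeva, \emph{Provable ICA with unknown Gaussian noise, with implications for Gaussian mixtures and autoencoders}, NIPS, 2012.
\bibitem{AY} A. Auddy and M. Yuan, \emph{Large dimensional independent component analysis: statistical optimality and computational tractability}, arXiv:2303.18156, 2023.
\bibitem{BRV} M. Belkin, L. Rademacher, and J. Voss, \emph{Blind signal separation in the presence of Gaussian noise}, COLT, 2013.
\bibitem{BBNW} X. Bing, F. Bunea, Y. Ning, and M. Wegkamp, \emph{Adaptive estimation in structured factor models with applications to overlapping clustering}, Ann. Statist., 48 (2020).
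\bibitem{Birge} L. Birg\'e, \emph{Approximation dans les espaces m\'etriques et th\'eorie de l'estimation}, Z. Wahrsch. Verw. Gebiete, 65 (1983).
\bibitem{CDLH} Z. Cai, W. Ding, J. Li, and W. Huang, \emph{Globally convergent block coordinate descent algorithms for semi-nonnegative independent component analysis}, arXiv:2610.16765, 2026.
\bibitem{Coloigner} J. Coloigner, L. Albera, A. Kachenoura, F. Noury, and L. Senhadji, \emph{Semi-nonnegative joint diagonalization by congruence and semi-nonnegative ICA}, Signal Process., 105 (2014).
\bibitem{Comon} P. Comon, \emph{Independent component analysis, a new concept?}, Signal Process., 36 (1994).
\bibitem{DKS} I. Diakonikolas, D. M. Kane, and A. Stewart, \emph{Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures}, FOCS, 2017.
\bibitem{DJ} D. L. Donoho and I. M. Johnstone, \emph{Minimax risk over $\ell_p$-balls for $\ell_q$-error}, Probab. Theory Related Fields, 99 (1994).
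\bibitem{GVX} N. Goyal, S. Vempala, and Y. Xiao, \emph{Fourier PCA and robust tensor decomposition}, STOC, 2014.
\bibitem{Harshman} R. A. Harshman, \emph{Foundations of the PARAFAC procedure}, UCLA Working Papers in Phonetics, 16 (1970).
\bibitem{Hoeffding} W. Hoeffding, \emph{Probability inequalities for sums of bounded random variables}, J. Amer. Statist. Assoc., 58 (1963).
\bibitem{KWB} D. Kunisky, A. S. Wein, and A. S. Bandeira, \emph{Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio}, arXiv:1907.11636, 2019.
\bibitem{LLV} C. M. Le, E. Levina, and R. Vershynin, \emph{Concentration and regularization of random graphs}, Random Structures Algorithms, 51 (2017).
\bibitem{LM} G. Lugosi and S. Mendelson, \emph{Mean estimation and regression under heavy-tailed distributions: a survey}, Found. Comput. Math., 19 (2019).
\bibitem{MSS} T. Ma, J. Shi, and D. Steurer, \emph{Polynomial-time tensor decompositions with sum-of-squares}, arXiv:1610.01980, 2016.
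\bibitem{MW} C. Mao and A. S. Wein, \emph{Optimal spectral recovery of a planted vector in a subspace}, arXiv:2105.15081, 2021.
\bibitem{Meckes} E. S. Meckes, \emph{The Random Matrix Theory of the Classical Compact Groups}, Cambridge University Press, 2019.
\bibitem{MR} A. Montanari and E. Richard, \emph{Non-negative principal component analysis: message passing algorithms and sharp asymptotics}, IEEE Trans. Inform. Theory, 62 (2016).
\bibitem{Ng} I. Ng, Y. Zheng, X. Dong, and K. Zhang, \emph{On the identifiability of sparse ICA without assuming non-Gaussianity}, arXiv:2408.10353, 2024.
\bibitem{Pisier} G. Pisier, \emph{Grothendieck's theorem, past and present}, Bull. Amer. Math. Soc., 49 (2012).
\bibitem{SS} T. Schramm and D. Steurer, \emph{Fast and robust tensor decomposition with applications to dictionary learning}, arXiv:1706.08672, 2017.
\bibitem{SLLC} W. W. Sun, J. Lu, H. Liu, and G. Cheng, \emph{Provable sparse tensor decomposition}, J. R. Stat. Soc. Ser. B, 79 (2017).
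\bibitem{Talagrand} M. Talagrand, \emph{Concentration of measure and isoperimetric inequalities in product spaces}, Publ. Math. IH\'ES, 81 (1995).
\bibitem{Tropp} J. A. Tropp, \emph{User-friendly tail bounds for sums of random matrices}, Found. Comput. Math., 12 (2012).
\bibitem{WY} H. Wang and M. Yuan, \emph{Identifiability of nonnegative tensor decompositions via positive scattering}, arXiv:2609.11606, 2026.
\bibitem{WD} Y. S. Wang and M. Drton, \emph{High-dimensional causal discovery under non-Gaussianity}, Biometrika, 107 (2020).
\bibitem{Whittle} P. Whittle, \emph{Bounds for the moments of linear and quadratic forms in independent variables}, Theory Probab. Appl., 5 (1960).
\end{thebibliography}

\end{document}
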